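# A short proof of Gao and Li's polynomial case of cardinality constrained quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Li showed that a strictly convex quadratic function of $n$ variables can be minimized over the vectors with at most $s$ nonzero entries with complexity $\mathcal O(n^{2k})$, independently of $s$, when the $n-k$ largest eigenvalues of its Hessian are identical, $1\le k\le n$. We give a short proof of this theorem by completing a square and choosing a vertex of a polyhedron. The argument needs neither cell enumeration nor general position, and it reduces the problem to $\mathcal O(n^{k+1})$ unconstrained convex subproblems. Given the spectral data, and with real arithmetic at unit cost, the whole algorithm takes $\mathcal O(n^{k+2})$ operations. For $k=1$, a scan of the real line lowers this to $\mathcal O(n^2\log n)$, and to $\mathcal O(n^2)$ if its sorting is done by the classical algorithm for line arrangements. Thus $\mathcal O(n^{2k})$ bounds the total number of operations for every $k$.

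**Keywords:** Cardinality constrained quadratic optimization, hard thresholding, basic solution, polynomial algorithm

## 1 Introduction

The subject of this paper is the problem

$$
(\mathcal P):\quad \min_{x\in\mathbb R^n}\ f(x)=\tfrac12x'Qx+q'x\qquad\text{subject to: } x \text{ has at most } s \text{ nonzero entries},
$$

where $Q$ is symmetric positive definite, $q\in\mathbb R^n$ and $1\le s\le n$.

Although $(\mathcal P)$ is NP-hard [13], Gao and Li [10] solved it with complexity $\mathcal O(n^{2k})$ when the $n-k$ largest eigenvalues of $Q$ coincide. They write an ellipsoid as a union of balls, analyze a piecewise quadratic distance function, and enumerate the cells of an arrangement of $n(n-1)$ hyperplanes in $\mathbb R^k$. Their bound counts the cells, each of which requires a quadratically constrained convex program.

Work on related problems offers a shorter route. One fixes a few auxiliary variables so that the best support is found by thresholding, and then lists the supports that arise as those variables move. Del Pia, Dey and Weismantel [8] do this for subset selection, and Asteris, Papailiopoulos and Karystinos [1] for sparse principal components. Han, Li and Li [11] and Soltanalian and Mousavi [12] give general frameworks for low-rank convex maximization, and Xu et al. [14] treat a penalized analogue of $(\mathcal P)$. The shortest proof of Gao and Li's theorem that we can assemble from this literature is thresholding followed by cell enumeration. It leaves the counting and listing of supports to the theory of hyperplane arrangements [2, 9].

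Our proof replaces that theory by the existence of a vertex in a pointed polyhedron. We solve all linear systems of order $k+1$ from an explicit family and read one support from each. A single paragraph proves that this suffices, whatever ties occur in the data. The number of subproblems falls from $\mathcal O(n^{2k})$ to $\mathcal O(n^{k+1})$, and the exponents of the full operation count are $k+2$ for $k\ge2$ and $2$ for $k=1$. We cite linear-time selection [5], and we cite the planar case of [9] only to save a factor $\log n$ when $k=1$.

The ingredients have earlier sources. Lemma 2.1 is a form of the majorization behind hard thresholding [4, 6] and parallels the reductions in [8, 12, 14]. Treating the threshold as an extra variable, with the resulting smaller exponent, follows the lifting in [1, 11], and [1] also reads supports from small linear systems. Shifting equations by $0$ or $\pm\varepsilon$ is the linear case of a device from real algebraic geometry [3], and lexicographic comparison is a classical remedy for degeneracy [7]. Our contribution is their combination into a short, self-contained proof.

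Section 2 states the theorem and reduces it to listing supports, and Section 3 produces the list. Section 4 contains an example and Section 5 some closing comments.

We write $v(\mathcal P)$ for the optimal value, $\|\cdot\|$ for the Euclidean norm and $[n]$ for $\{1,\dots,n\}$. An *$s$-set* is a subset of $[n]$ with $s$ elements. The $i$-th row of a matrix $V$ is $V_i$, and $V_S$ consists of the rows indexed by $S$.

## 2 Solution scheme for problem $(\mathcal P)$

### 2.1 Preliminary

Let $\lambda$ be the largest eigenvalue of $Q$. If the $n-k$ largest eigenvalues are identical, then $I-Q/\lambda$ is positive semidefinite of rank at most $k$. It therefore equals $VV'$ for a matrix $V$ with at most $k$ columns, which are linearly independent. Like [10], we start from the spectral decomposition, so we regard $\lambda$ and $V$ as given. An *operation* is an arithmetic operation or a comparison of real numbers.

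**Theorem 2.1.** *Let $Q$ be positive definite with its $n-k$ largest eigenvalues identical, $1\le k\le n$. Given $\lambda$ and $V$, problem $(\mathcal P)$ can be solved by minimizing $\mathcal O(n^{k+1})$ unconstrained strictly convex quadratic functions of at most $k$ variables. The total number of operations is $\mathcal O(n^2)$ for $k=1$ and $\mathcal O(n^{k+2})$ for $k\ge2$. In particular, it is $\mathcal O(n^{2k})$. The implied constants depend on neither $s$ nor $k$.*

**Remark 2.1.** Computing $\lambda$ and $V$ from $Q$ is cheap. For $k<n$, the leading principal submatrix of order $k+1$ of $\lambda I-Q$ is positive semidefinite and singular. So $\lambda$ is the largest eigenvalue of the corresponding submatrix of $Q$. Pivoted Cholesky factorization then yields $V$ with $\mathcal O(kn^2)$ operations and at most $k$ square roots.

If $Q=\lambda I$, it suffices to keep the $s$ entries of $-q/\lambda$ of largest magnitude. Otherwise we divide $f$ by $\lambda$ and lower $k$ if necessary, so that from now on

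$$
Q=I-VV',\qquad V\in\mathbb R^{n\times k},\qquad \operatorname{rank}V=k\ge1 .
$$

For $y\in\mathbb R^k$, put $z(y)=Vy-q$.

**Definition 2.1.** An $s$-set $S$ is a *top set at $y$* if $|z_i(y)|\ge|z_j(y)|$ for all $i\in S$ and $j\notin S$. A list of $s$-sets is *complete* if, for every $y\in\mathbb R^k$, it contains a top set at $y$.

For a number $t$, let $A=\{i:|z_i(y)|>t\}$ and $E=\{i:|z_i(y)|=t\}$. Then $t$ is the $s$-th largest of the $|z_i(y)|$ exactly when

$$
|A|<s\le|A|+|E|. \tag{1}
$$

In that case the top sets at $y$ are exactly the $s$-sets $S$ with $A\subseteq S\subseteq A\cup E$.

### 2.2 Reduction to a list of supports

To each $s$-set $S$ we attach the quadratic function

$$
\phi_S(y)=\|y\|^2-\sum_{i\in S}z_i(y)^2 .
$$

Since $Q\succ0$, all singular values of $V$ are less than $1$, so $I-V_S'V_S\succeq I-V'V\succ0$. Hence $\phi_S$ is strictly convex, and its minimizer $y^S$ solves

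$$
(I-V_S'V_S)\,y=-V_S'q_S. \tag{2}
$$

Define $x^S$ by $x^S_i=z_i(y^S)$ for $i\in S$ and $x^S_i=0$ for $i\notin S$.

**Lemma 2.1.** *If $S$ has the smallest value $\phi_S(y^S)$ among the members of a complete list, then $x^S$ solves $(\mathcal P)$.*

*Proof.* Let $S$ be any $s$-set. For $x$ vanishing outside $S$ and any $y$,

$$
2f(x)+\|y-V'x\|^2=\|x\|^2-2x'z(y)+\|y\|^2=\phi_S(y)+\sum_{i\in S}\big(x_i-z_i(y)\big)^2 .
$$

Taking $y=V'x$ gives $2f(x)\ge\phi_S(y^S)$, and taking $(x,y)=(x^S,y^S)$ gives $2f(x^S)\le\phi_S(y^S)$. Thus $2f(x^S)=\phi_S(y^S)$, and $2v(\mathcal P)$ is the minimum of these values over all $s$-sets.

Let $R$ attain this minimum. A complete list contains a top set $T$ at $y^R$, and

$$
\phi_T(y^T)\le\phi_T(y^R)\le\phi_R(y^R)=2v(\mathcal P).
$$

So the minimum is attained within the list. □

## 3 Support Identification

It remains to find a short complete list. Let $g_1,\dots,g_{2n}$ be the following affine functions of $(y,t)\in\mathbb R^{k+1}$:

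$$
g_i=z_i(y)-t,\qquad g_{n+i}=-z_i(y)-t,\qquad i\in[n].
$$

Their gradients $(\pm V_i,-1)$ span $\mathbb R^{k+1}$, because $V$ has rank $k$.

**Definition 3.1.** A *signed basis* $B$ is a choice of $k+1$ functions $g_r$ with linearly independent gradients, together with a sign $\sigma_r\in\{-1,0,1\}$ for each of them.

For every real $\varepsilon$, the system

$$
g_r(y,t)=\sigma_r\varepsilon,\qquad r\in B, \tag{3}
$$

has a unique solution $(y_B(\varepsilon),t_B(\varepsilon))$, which is affine in $\varepsilon$. Write $z(y_B(\varepsilon))=a+\varepsilon b$. Let $S_B$ consist of the indices of the $s$ lexicographically largest triples $(a_i^2,\,a_ib_i,\,b_i^2)$, with ties broken arbitrarily. Since

$$
(a_i+\varepsilon b_i)^2=a_i^2+2\varepsilon a_ib_i+\varepsilon^2b_i^2,
$$

the set $S_B$ is a top set at $y_B(\varepsilon)$ for all sufficiently small $\varepsilon>0$.

We use one elementary fact. *A nonempty polyhedron in $\mathbb R^d$ whose constraint gradients span $\mathbb R^d$ has a vertex, that is, a point where $d$ constraints with independent gradients are tight.* Indeed, take a feasible point with as many tight constraints as possible. If their gradients did not span, we could move along a line keeping them tight until a further constraint became tight.

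**Theorem 3.1.** *The sets $S_B$, as $B$ ranges over all signed bases, form a complete list.*

*Proof.* Given $y^*$, let $t^*$ be the $s$-th largest of the $|z_i(y^*)|$, and let $\sigma_r$ be the sign of $g_r(y^*,t^*)$ for $r\in[2n]$. Fix $\varepsilon>0$ smaller than every nonzero $|g_r(y^*,t^*)|$, and so small that $S_B$ is a top set at $y_B(\varepsilon)$ for each of the finitely many signed bases $B$. The polyhedron

$$
\big\{(y,t):\ \ g_r(y,t)=0\ \text{ if }\sigma_r=0,\quad \sigma_rg_r(y,t)\ge\varepsilon\ \text{ if }\sigma_r\ne0\big\}
$$

contains $(y^*,t^*)$, so it has a vertex $(\bar y,\bar t)$. This vertex solves a system (3). Hence $\bar y=y_B(\varepsilon)$ for some $B$, and $S_B$ is a top set at $\bar y$. Every $g_r$ has the same sign at $(\bar y,\bar t)$ as at $(y^*,t^*)$, and therefore so does $|z_i(y)|-t=\max\{g_i,g_{n+i}\}$. The two points thus have the same sets $A$ and $E$, and these satisfy (1). So $\bar y$ and $y^*$ have the same top sets, and $S_B$ is a top set at $y^*$. □

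The number of signed bases is at most

$$
3^{k+1}\binom{2n}{k+1}\le\frac{6^{k+1}}{(k+1)!}\,n^{k+1}. \tag{4}
$$

With Lemma 2.1, this already reduces $(\mathcal P)$ to $\mathcal O(n^{k+1})\subseteq\mathcal O(n^{2k})$ convex subproblems for every $k\ge1$. We finish the proof of Theorem 2.1 by counting operations.

### 3.1 Operation count for $k=1$

Treating the $\mathcal O(n^2)$ sets separately would cost $\mathcal O(n^3)$. To reach $\mathcal O(n^2)$, we list top sets in an order that allows each $\phi_S$ to be obtained by a constant-time update.

Fix $p\in[n]$, and let $E$ be the set of $i$ for which $z_i\equiv z_p$ or $z_i\equiv-z_p$. For $i\notin E$, each factor of

$$
z_i^2-z_p^2=(z_i-z_p)(z_i+z_p)
$$

has at most one root, and it changes sign there. These roots cut the real line into $\mathcal O(n)$ open intervals. On each interval, $A=\{i:|z_i(y)|>|z_p(y)|\}$ is constant, and $|z_i(y)|=|z_p(y)|$ holds only for $i\in E$.

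Whenever (1) holds on an interval, we list the set $S$ formed by $A$ and any $s-|A|$ elements of $E$. It is a top set on that interval and, by continuity, on its closure. Moreover,

$$
\phi_S(y)=y^2-\sum_{i\in A}z_i(y)^2-(s-|A|)\,z_p(y)^2. \tag{5}
$$

Do this for all $p$. Every $y$ other than the finitely many roots lies in a listed interval, as we see by taking $p$ to index the $s$-th largest $|z_i(y)|$. The closures of the listed intervals therefore cover $\mathbb R$, and the list is complete.

For each $p$, we initialize $A$ on the leftmost interval in $\mathcal O(n)$ operations and scan the roots from left to right, processing equal roots together. A root of a factor belonging to $i$ switches the membership of $i$ in $A$. Updating $|A|$ and the three coefficients of (5), and minimizing (5), take $\mathcal O(1)$ operations. We record only the best $p$ and interval, and build $S$ and $x^S$ once at the end. Apart from sorting the roots, the cost is $\mathcal O(n^2)$.

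Ordinary sorting gives $\mathcal O(n^2\log n)$ in total. To remove the logarithm, observe that the roots for $p$ are the abscissas at which the line $t=z_p(y)$ crosses the lines $t=\pm z_i(y)$, $i\notin E$. By [9], the arrangement of any $m$ distinct lines in the plane, including the ordered sequence of crossings along each line, can be constructed in $\mathcal O(m^2)$ operations. We merge coincident lines by pairwise comparison and apply this result with $m\le2n$. The total is then $\mathcal O(n^2)$.

### 3.2 Operation count for $k>1$

Here we apply Theorem 3.1 directly.

**Algorithm 1** Solution of $(\mathcal P)$ by signed bases

*Input:* $V$, $q$ and $s$. *Output:* an optimal solution of $(\mathcal P)$.

1. For each signed basis $B$, solve (3) at $\varepsilon=0$ and $\varepsilon=1$ to obtain $a$ and $b$, and select $S=S_B$.
2. For each such $S$, solve (2) and evaluate $\phi_S(y^S)$.
3. Return $x^S$ for a set $S$ with the smallest value.

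Lemma 2.1 and Theorem 3.1 show that the algorithm is correct. The $s$ largest of $n$ items can be selected with $\mathcal O(n)$ comparisons [5]. Testing independence, forming and solving (3) and (2), and evaluating $\phi_S$ take $\mathcal O(k^2n)$ operations, since $k\le n$.

The quantity $k^2\,6^{k+1}/(k+1)!$ is bounded, so (4) gives a total of $\mathcal O(n^{k+2})$ with an absolute constant. As $k+2\le2k$ for $k\ge2$, the proof of Theorem 2.1 is complete. □

## 4 Illustrative Example

The following instance shows how a signed basis resolves a multiple tie.

**Example 4.1.** Let $n=4$, $s=2$, $k=1$ and $Q=I-VV'$, with

$$
V=\tfrac14(1,1,2,3)',\qquad q=(-1,1,-1,1)' .
$$

All four $|z_i(y)|$ equal $1$ at $y=0$, so every $2$-set is a top set there. Consider the signed basis with equations

$$
-z_2(y)-t=0,\qquad z_1(y)-t=-\varepsilon .
$$

It gives $y_B(\varepsilon)=-2\varepsilon$, whence $a=(1,-1,1,-1)'$ and $b=-\tfrac12(1,1,2,3)'$. The $a_i^2$ are all equal, and the products $a_ib_i$ are $-\tfrac12,\tfrac12,-1,\tfrac32$. Thus $S=S_B=\{2,4\}$, and

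$$
\phi_S(y)=\tfrac38y^2+2y-2,\qquad y^S=-\tfrac83,\qquad x^S=\big(0,-\tfrac53,0,-3\big)',\qquad \phi_S(y^S)=-\tfrac{14}3 .
$$

The other five $2$-sets have minimum values $-2$, $-\tfrac{31}{11}$, $-\tfrac83$, $-\tfrac{23}{11}$ and $-\tfrac73$. Hence $x^S$ is optimal and $v(\mathcal P)=-\tfrac73$.

## 5 Conclusions

Gao and Li's theorem follows from two observations. After a square is completed, an optimal support is a top set at some point of $\mathbb R^k$. A top set at that point can then be read from a vertex of a polyhedron in $\mathbb R^{k+1}$, and hence from one of $\mathcal O(n^{k+1})$ small linear systems. Our bounds count real operations, and we do not claim that the exponent $k+2$ is the best possible.
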